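\documentclass{llncs}

\usepackage{latexsym}
\usepackage{amssymb,amsmath}

\begin{document}

\title{A Short Proof that Optimal Online Fair Division \\ Needs Full Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Aleksandrov and Walsh showed that a randomized online mechanism for $n$ agents needs $\lceil\log_2 n!\rceil$ advice bits to maximize the \emph{expected matching size} or the \emph{egalitarian welfare}, even with 0/1 utilities. Their proof uses Birkhoff's theorem, a derandomization step and Miyazaki's lower bound for deterministic matching. Our first contribution is a proof of a few lines that uses none of these. It compares two instances up to the round in which they call for different decisions. It treats both objectives together, holds for any number $m\geq n$ of items, and allows the oracle to see the random choices of the mechanism. Our second contribution concerns oracles that do not see these choices. With such an oracle and fewer than $n!$ advice strings, the egalitarian welfare is at most $1-\frac{1}{n}$ on some 0/1 instance whose optimum is $1$. For $m=n$ and $n!-1$ strings, this bound is tight on the 0/1 instances that have a perfect allocation.
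\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{online} algorithm must commit to each decision before it sees the rest of its input. Competitive analysis measures what this costs \cite{sleator1985}. \emph{Advice complexity} measures how much information about the input removes the cost: an oracle that knows the future writes bits on a tape, and we count how many of them the algorithm reads \cite{bockenhauer2009,boyar2017}. For example, Miyazaki \cite{miyazaki2014} proved that $\lceil\log_2 n!\rceil$ bits are necessary and sufficient for a deterministic algorithm to be optimal in online bipartite matching with $n$ vertices on each side.

Can randomization replace some of these bits? The question is natural in online fair division, where items arrive one at a time and fairness is often measured by expected utilities. An agent might be compensated for a lost item with small chances of several other items. Aleksandrov and Walsh \cite{aleksandrov2020} showed that this does not help. Their main impossibility result (Theorem 3 in their paper) states that no randomized online mechanism with fewer than $\lceil\log_2 n!\rceil$ advice bits maximizes the expected matching size or the egalitarian welfare.

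Their proof is a chain of reductions. It takes a mechanism with optimal egalitarian welfare and decomposes its matrix of probabilities by Birkhoff's theorem, in order to obtain a randomized matching algorithm. It then makes this algorithm deterministic. Finally, it appeals to Miyazaki's theorem, which is where the number $n!$ comes from.

\emph{Our contributions:} We replace the whole chain by one count. Among the $n!$ relabellings of the upper-triangular instance, two receive the same advice. They look alike up to and including some round $j$, in which they need different recipients for the item. In one of them, a group of $j$ agents thus receives fewer than $j$ items that they like in expectation, and they like nothing that arrives later. This proves the theorem for both objectives and all $m\geq n$ (Theorem~\ref{thm:main}), with no appeal to any earlier result. If the oracle cannot see the random choices of the mechanism, a similar count bounds the egalitarian welfare by $1-\frac{1}{n}$ (Theorem~\ref{thm:gap}). This is tight for $m=n$, 0/1 utilities and $n!-1$ advice strings (Theorem~\ref{thm:tight}). We do not revisit the competitive ratios of the individual mechanisms studied in \cite{aleksandrov2020}.

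Section~\ref{sec:pre} sets up the model and the instances. Section~\ref{sec:main} contains the complete proof of the impossibility result. Section~\ref{sec:blind} gives the quantitative bounds, and Section~\ref{sec:rel} compares our argument with earlier ones.

\section{Preliminaries}\label{sec:pre}

{\bf Instances:} An \emph{instance} $\mathcal{I}$ consists of $n\geq 2$ agents $a_1,\ldots,a_n$, of $m\geq n$ indivisible items $o_1,\ldots,o_m$, and of a non-negative utility of each agent for each item. Utilities are additive. An agent \emph{likes} an item if their utility for it is positive. An allocation is \emph{perfect} if each agent receives exactly one item and likes it. We need only 0/1 utilities, and an impossibility for these carries over to general utilities.

{\bf Online setting:} In round $j$, the agents sincerely report their utilities for $o_j$. The mechanism then gives $o_j$ to some agent or discards it. It may know $n$ and $m$, and it may give several items to the same agent.

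{\bf Mechanisms with advice:} All random choices come from a \emph{seed} whose distribution does not depend on the instance. An \emph{oracle} sees the instance and the seed, and picks an \emph{advice string} from a fixed finite set. The decision in round $j$ is a function of the seed, the advice string and the utilities for $o_1,\ldots,o_j$.

A mechanism that reads at most $b$ bits in each run is a mechanism with $2^b$ advice strings. This is so even if it chooses at random when to consult the oracle, as is possible in \cite{aleksandrov2020}. Indeed, the instance and the seed determine the run, so the oracle can list all its answers in advance and pad them to length $b$.

{\bf Objectives:} The \emph{expected matching size} $\overline{k}(\mathcal{I})$ is the expected number of agents who receive an item that they like. The \emph{egalitarian welfare} $\overline{e}(\mathcal{I})$ is the smallest expected utility of an agent. Following \cite{aleksandrov2020}, we write (ES) and (EW) for the worst-case values of these objectives. The worst case is taken over the instances in which each item is liked by someone and some allocation gives every agent an item that they like. With 0/1 utilities, the offline optima of (ES) and (EW) are $n$ and $1$.

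\begin{example}\label{exp:tri} $(${\bf Upper-triangular instances}$)$
Let $\sigma=(\sigma_1,\ldots,\sigma_n)$ be an ordering of the agents. In the 0/1 instance $\mathcal{I}_\sigma$, agent $\sigma_i$ likes exactly $o_1,\ldots,o_i$ for $i<n$, and agent $\sigma_n$ likes all $m$ items. Giving $o_i$ to $\sigma_i$ for each $i\leq n$, and any further items to $\sigma_n$, achieves $\overline{k}=n$ and $\overline{e}=1$. For each $j<n$, two properties are immediate.
\begin{enumerate}
\item[(a)] The utilities for $o_1,\ldots,o_j$ depend only on $\sigma_1,\ldots,\sigma_{j-1}$. This is because, for $t\leq j$, item $o_t$ is liked by all agents except $\sigma_1,\ldots,\sigma_{t-1}$.
\item[(b)] Agents $\sigma_1,\ldots,\sigma_j$ like no item after $o_j$, and $\sigma_j$ is the only one of them who likes $o_j$. \qed
\end{enumerate}
\end{example}

\section{Online Fair Division with Less than Full Advice}\label{sec:main}

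We now prove the theorem of Aleksandrov and Walsh. The same instance defeats the mechanism for both objectives.

\begin{theorem}\label{thm:main}
Let $m\geq n\geq 2$. For every randomized online mechanism that reads fewer than $\lceil\log_2 n!\rceil$ advice bits, there is an ordering $\sigma$ with $\overline{e}(\mathcal{I}_\sigma)<1$ and $\overline{k}(\mathcal{I}_\sigma)<n$. Hence, even with 0/1 utilities, the mechanism maximizes neither (ES) nor (EW).
\end{theorem}

\begin{proof}
There are fewer than $n!$ advice strings, so for each seed two of the $n!$ instances from Example~\ref{exp:tri} receive the same string. As there are finitely many pairs, some fixed pair $\mathcal{I}_\sigma,\mathcal{I}_\tau$ with $\sigma\neq\tau$ does so with positive probability. Let $j$ be the first position with $\sigma_j\neq\tau_j$. Two orderings cannot differ only in their last position, so $j<n$.

Whenever the two strings agree, the mechanism makes the same decision about $o_j$ in both instances by (a), and it cannot give $o_j$ to both $\sigma_j$ and $\tau_j$. Therefore, after swapping $\sigma$ and $\tau$ if necessary, agent $\sigma_j$ receives $o_j$ in $\mathcal{I}_\sigma$ with probability $p<1$. By (b), the expected utilities of $\sigma_1,\ldots,\sigma_j$ in $\mathcal{I}_\sigma$ sum to at most
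\[
(j-1)+p<j .
\]
One of these $j$ agents thus has expected utility below $1$, so $\overline{e}(\mathcal{I}_\sigma)<1$. With positive probability this agent receives no item that they like, so $\overline{k}(\mathcal{I}_\sigma)<n$. \qed
\end{proof}

The number of bits cannot be improved. If $m=n$ and there is a perfect allocation, then $\lceil\log_2 n!\rceil$ bits suffice to write it on the tape. This gives $\overline{k}=n$ and, with 0/1 utilities, $\overline{e}=1$.

\section{Online Fair Division with Blind Advice}\label{sec:blind}

We say that an oracle is \emph{blind} if its advice depends on the instance but not on the seed. For such oracles, the count is shorter still and tells us how much welfare is lost: $j+1$ agents have to share $j$ items.

\begin{theorem}\label{thm:gap}
Let $m\geq n\geq 2$. For every randomized online mechanism with a blind oracle and fewer than $n!$ advice strings, there is an ordering $\sigma$ with $\overline{e}(\mathcal{I}_\sigma)\leq 1-\frac{1}{n}$.
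\end{theorem}

\begin{proof}
Two instances $\mathcal{I}_\sigma$ and $\mathcal{I}_\tau$ with $\sigma\neq\tau$ receive the same string. Let $j<n$ be the first position with $\sigma_j\neq\tau_j$. By (a), each agent has the same expected utility from $o_1,\ldots,o_j$ in both instances. These values sum to at most $j$. Hence, one of the $j+1$ distinct agents $\sigma_1,\ldots,\sigma_j,\tau_j$ has a value of at most $\frac{j}{j+1}\leq 1-\frac{1}{n}$. By (b), this agent likes no later item in at least one of the two instances. \qed
\end{proof}

We next show that the loss of $\frac{1}{n}$ is exact when only one string is missing.

\begin{theorem}\label{thm:tight}
Let $m=n\geq 2$. There is a randomized online mechanism with a blind oracle and $n!-1$ advice strings that achieves $\overline{e}(\mathcal{I})\geq 1-\frac{1}{n}$ on every instance $\mathcal{I}$ with 0/1 utilities and a perfect allocation.
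\end{theorem}

\begin{proof}
The oracle fixes a perfect allocation. For each $j$, it lists by increasing index the agents who like $o_j$ and receive none of $o_1,\ldots,o_{j-1}$ in this allocation. Let $c_j\in\{1,\ldots,n-j+1\}$ be the position of the recipient of $o_j$ in the list. There are $n!$ possible words $(c_1,\ldots,c_n)$, and each of them lets the mechanism reproduce the allocation online. Exactly two words have $c_j=n-j+1$ for all $j\leq n-2$. These two share one advice string, and every other word has its own.

It remains to handle the shared string. In this case, for each $j\leq n-2$ in turn, the list for $o_j$ must be $a_1,\ldots,a_{n-j+1}$ and the recipient must be $a_{n-j+1}$. Thus $a_1$ and $a_2$ like all of $o_1,\ldots,o_{n-2}$, and the perfect allocation gives each of them one of the last two items.

For $j\leq n-2$, the mechanism gives $o_j$ to $a_{n-j+1}$ with probability $1-\frac{1}{n}$, and to each of $a_1$ and $a_2$ with probability $\frac{1}{2n}$. It gives each of the last two items to a uniformly random agent among those in $\{a_1,a_2\}$ who like it. Each of $a_3,\ldots,a_n$ has expected utility $1-\frac{1}{n}$. Each of $a_1$ and $a_2$ has expected utility at least $\frac{n-2}{2n}+\frac{1}{2}=1-\frac{1}{n}$. \qed
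\end{proof}

Unlike Theorem~\ref{thm:main}, Theorem~\ref{thm:gap} needs the oracle to be blind.

\begin{example}\label{exp:seed} $(${\bf Oracles that see the seed}$)$
Let $m=n\geq 3$, and consider 0/1 instances with a perfect allocation. The seed removes one of the $n!$ bijections between items and agents uniformly at random, and the $n!-1$ advice strings name the others. The oracle fixes a perfect allocation and names it unless it was removed. A mechanism that follows this advice achieves $\overline{e}\geq 1-\frac{1}{n!}>1-\frac{1}{n}$. \qed
\end{example}

\section{Related Work and Conclusions}\label{sec:rel}

The statement of Theorem~\ref{thm:main} is due to Aleksandrov and Walsh \cite{aleksandrov2020}, and its deterministic matching case is due to Miyazaki \cite{miyazaki2014}. The upper-triangular instances go back to Karp, Vazirani and Vazirani \cite{karp1990}. Counting their relabellings against advice strings is also not new; see \cite{miyazaki2014}, and \cite{durr2016} for approximate matchings. Letting the oracle see the seed corresponds to the definition of randomized algorithms with advice used by Mikkelsen \cite{mikkelsen2016}. The averaging step in Theorem~\ref{thm:gap} extends to $j$ items an argument that is applied to the first item in the proof of Theorem 2 of \cite{aleksandrov2020}.

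The closest recent result is by Chowdhury \cite[Corollary 2]{chowdhury2026}. It shows that deterministic algorithms need $\lceil\log_2 n!\rceil$ bits to be optimal on these instances even when items are divisible. If we read probabilities as fractions of items, this gives another route to Theorem~\ref{thm:main} for blind oracles. It is derived as a limiting case of an exponential-moment bound, which also covers approximate solutions.

What we add is the observation that the expected utilities of the first $j$ agents can be bounded directly, in one pair of instances. The egalitarian bound then comes first, and the matching bound follows from it in one line. In particular, we never convert a matrix of probabilities into a matching algorithm. That conversion needs care, because a Birkhoff decomposition depends on items that have not yet arrived, and fractional matchings cannot in general be rounded online without loss \cite{buchbinder2023}.

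Theorem~\ref{thm:tight} counts strings rather than bits. We leave open whether its guarantee of $1-\frac{1}{n}$ can be achieved for every $n$ with a blind oracle and $\lceil\log_2 n!\rceil-1$ bits.

\begin{thebibliography}{10}

\bibitem{aleksandrov2020}
Aleksandrov, M., Walsh, T.:
Most competitive mechanisms in online fair division.
arXiv:2006.15909 (2020)

\bibitem{bockenhauer2009}
B\"ockenhauer, H.J., Komm, D., Kr\'alovi\v{c}, R., Kr\'alovi\v{c}, R., M\"omke, T.:
On the advice complexity of online problems.
In: ISAAC 2009. LNCS, vol. 5878, pp. 331--340. Springer (2009)

\bibitem{boyar2017}
Boyar, J., Favrholdt, L.M., Kudahl, C., Larsen, K.S., Mikkelsen, J.W.:
Online algorithms with advice: A survey.
ACM Computing Surveys 50(2) (2017)

\bibitem{buchbinder2023}
Buchbinder, N., Naor, J., Wajc, D.:
Lossless online rounding for online bipartite matching (despite its impossibility).
In: SODA 2023. arXiv:2106.04863

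\bibitem{chowdhury2026}
Chowdhury, P.:
The advice complexity of online AdWords with hard budgets.
arXiv:2611.35945 (2026)

\bibitem{durr2016}
D\"urr, C., Konrad, C., Renault, M.:
On the power of advice and randomization for online bipartite matching.
In: ESA 2016. LIPIcs, vol. 57, pp. 37:1--37:16 (2016)

\bibitem{karp1990}
Karp, R.M., Vazirani, U.V., Vazirani, V.V.:
An optimal algorithm for on-line bipartite matching.
In: STOC 1990, pp. 352--358 (1990)

\bibitem{mikkelsen2016}
Mikkelsen, J.W.:
Randomization can be as helpful as a glimpse of the future in online computation.
In: ICALP 2016. LIPIcs, vol. 55, pp. 39:1--39:14 (2016)

\bibitem{miyazaki2014}
Miyazaki, S.:
On the advice complexity of online bipartite matching and online stable marriage.
Information Processing Letters 114(12), 714--717 (2014)

\bibitem{sleator1985}
Sleator, D.D., Tarjan, R.E.:
Amortized efficiency of list update and paging rules.
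Communications of the ACM 28(2), 202--208 (1985)

\end{thebibliography}

\end{document}
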